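\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem*{theoremA}{Theorem A}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\mean}[1]{\langle #1\rangle}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title[One statistic characterizes the extremes]{One statistic characterizes the extremes: converse theorems for monotone statistics of the excesses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Extreme value theory, domain of attraction, empirical characterization, moment estimator, Lorenz order, NBUE order.}

\begin{abstract}
Consider the $k$ largest of $n$ independent observations from an arbitrary distribution, where $k=k_n$ is one nondecreasing sequence with $k\to\infty$ and $k/n\to0$. We prove that every continuous, scale-invariant statistic of the excesses that is strictly increasing for the Lorenz order, or merely for the NBUE order, characterizes domains of attraction: it converges to its value at a generalized Pareto law if and only if the distribution is attracted to the corresponding extremal law. This covers the Greenwood, Hasofer--Wang, Gini, Theil and probability weighted moment statistics. No moment or smoothness condition is imposed on the distribution. We then show, for positive observations, that the moment estimator of Dekkers, Einmahl and de Haan has a limit law if and only if the distribution lies in some domain of attraction. Thus one statistic characterizes the whole extremal domain. This answers a question of L\^o, and his two conjectures on the problem also follow.
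\end{abstract}

\maketitle

\section{Introduction}\label{sec1}

Mason \cite{mason} proved that Hill's statistic converges to a positive constant exactly when the underlying distribution function ($df$) is attracted to a Fr\'echet law. L\^o \cite{lo1} sought such an \emph{empirical characterization} of the whole extremal domain $\Gamma$. He obtained one made of nine statistics, and studied their joint limit laws in \cite{lo2}. He asked how far the number nine can be lowered. He also conjectured \cite[Section 5.1]{lo1} that the first two empirical moments of the log-excesses suffice, and that any two of the weighted Hill statistics of Diop and L\^o do. An earlier proof of the last assertion had been found to be wrong \cite[Remark 4]{lo1}.

Many other statistics are known to converge when the $df$ is in a domain of attraction, among them those of Dekkers, Einmahl and de Haan \cite{deh}, Hasofer and Wang \cite{hw}, and Hosking and Wallis \cite{pwm}. In practice the implication is used backwards: a stable estimate is taken as evidence for the model. Much less is known in this direction. De Haan \cite[Theorems 2.5.6 and 2.6.1]{dehaan} characterized the Gumbel and Weibull domains by the ratio of the first two theoretical excess moments. Segers \cite{segers} studied linear statistics of the relative excesses in the Fr\'echet case. Ghosh and Resnick \cite{gr} obtained converses for the empirical mean excess, one domain at a time, assuming a moment condition or a prescribed normalization, and convergence for all intermediate sequences. Exact characterizations of the Pareto law by particular inequality measures go back to Ord, Patil and Taillie \cite{opt}.

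We show that the converse follows from a monotonicity property alone, whatever the formula of the statistic. The idea is to compare a limit of rescaled quantile functions with its own translates. Monotonicity turns this comparison into a maximum principle. The device is borrowed from the proof of the Choquet--Deny theorem \cite{cd} and from the sliding method \cite{bn}. Monotonicity also yields the tail bounds without which these limits need not exist.

Write $D(\xi)$ for the domain of attraction of $\exp(-(1+\xi x)^{-1/\xi})$, so that $\Gamma=\bigcup_{\xi\in\R}D(\xi)$. Let $Y_1,Y_2,\dots$ be independent with an arbitrary $df$ $G$ on $\R$, and let $F$ be the $df$ of $X_i=e^{Y_i}$. Put
$$
U(s)=\inf\{y:G(y)>1-e^{-s}\},\qquad h_\xi(r)=\int_0^re^{\xi v}\,dv,
$$
and, for any function $f$, put $\Delta_sf(r)=f(s+r)-f(s)$, $r\ge0$. The function $U$ is nondecreasing and right-continuous on $(0,\infty)$. We use the following classical criteria; see \cite[Sections 1.1, 1.2 and 3.5]{dhf}.

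\begin{theoremA}
$G\in D(\xi)$ iff there is a positive function $\beta$ such that
\begin{equation}\label{doa}
\Delta_sU(r)/\beta(s)\to h_\xi(r)\quad\text{as }s\to\infty,\text{ for all }r>0.
\end{equation}
For $\xi>0$ this is equivalent to $U(s+r)/U(s)\to e^{\xi r}$ for all $r>0$. Moreover, $F\in D(\gamma)$ iff \eqref{doa} holds with $\xi=\min(\gamma,0)$ and $\beta(s)\to\max(\gamma,0)$.
\end{theoremA}

Throughout, $k=k_n$ and $\ell=\ell_n$ are fixed sequences of integers such that
\begin{equation}\label{K}
k_n\text{ is nondecreasing},\quad k\to\infty,\quad k/n\to0,\quad \ell\ge 0,\quad \ell/k\to0.
\end{equation}
The usual statistics correspond to $\ell=0$. Let $Y_{1,n}\le\dots\le Y_{n,n}$ be the order statistics and $D_j=Y_{n-j+1,n}-Y_{n-j,n}$. The statistics in L\^o's conjectures are
$$
S_n(\rho)=\sum_{j=\ell+1}^k(j/k)^\rho D_j,\qquad
A_n=\frac1{2k}\sum_{i,j=\ell+1}^k\min(i,j)D_iD_j,
$$
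Hill's statistic $T_n(2)=S_n(1)$, and the ratio $T_n(1)=T_n(2)A_n^{-1/2}$. The moment estimator of \cite{deh} is
\begin{equation}\label{mom}
\widehat\gamma_n=T_n(2)+1-\frac1{2-T_n(1)^2}.
\end{equation}

Section \ref{sec2} describes our class of statistics and removes the randomness from the problem. Section \ref{sec3} proves the general converse theorem and both conjectures. Section \ref{sec4} treats statistics of the largest observations themselves. Section \ref{sec5} shows that $\widehat\gamma_n$ alone characterizes $\Gamma$ and each $D(\gamma)$, $\gamma\in\R$.

\section{Description of the statistics}\label{sec2}

\subsection{Profiles and indices}
A \emph{profile} is a nondecreasing right-continuous function $z:[0,\infty)\to[0,\infty)$. It represents the law of $z(E)$, where $E$ is standard exponential. When the mean $\mean z=\int_0^\infty z(r)e^{-r}dr$ is finite, put
$$
V_z(r)=\mean{z(r+\cdot)},\qquad m_z(r)=V_z(r)-z(r)=\mean{\Delta_rz}.
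$$
Then $V_z$ is continuous with right derivative $m_z$, and
\begin{equation}\label{basic}
z(r)\le V_z(r)=\mean z+\int_0^rm_z(v)\,dv,\qquad
e^{-r}m_z(r)=\int_{z(r)}^\infty\PP(z(E)>x)\,dx.
\end{equation}
In particular $\mean z$ and $m_z$ determine $z$. For nonzero profiles write
$$
z\preceq y\ \text{ if }\ \frac{m_z}{\mean z}\le\frac{m_y}{\mean y},\qquad\qquad
z\preceq_Ly\ \text{ if }\ \frac{V_z}{\mean z}\le\frac{V_y}{\mean y}.
$$
The first relation is the NBUE order of Kochar and Wiens \cite{kw}, and the second is the Lorenz order. By \eqref{basic}, the first implies the second. For $t>0$,
\begin{equation}\label{ord}
1\preceq z,\qquad z+t\preceq z,\qquad z\wedge t\preceq z.
\end{equation}
To see the last relation, note that capping at $t$ lowers $\mean z$ by $\int_t^\infty\PP(z(E)>x)dx$. It either lowers the smaller number $e^{-r}m_z(r)$ by the same amount or makes it zero.

For $\xi<1$, the generalized Pareto profile $w_\xi=(1-\xi)h_\xi$ has mean one and $m_{w_\xi}(r)=e^{\xi r}$. For $R>0$, let $z^R$ equal $z$ on $[0,R)$ and $V_z(R)$ on $[R,\infty)$. Then $V_{z^R}(r)=V_z(r\wedge R)$ and $m_{z^R}=m_z1_{[0,R)}$.

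Fix $\kappa\in(0,1]$. Let $\mathcal P$ be the set of nonzero profiles that are $O(e^{ar})$ for some $a<\kappa$. For profiles, write $y_j\Rightarrow y$ if $y_j(r)\to y(r)$ at every continuity point $r>0$ of $y$, and $\sup_jy_j(r)\le Ce^{ar}$ for some $C$ and some $a<\kappa$. This implies $V_{y_j}\to V_y$ everywhere, and $m_{y_j}\to m_y$ at those continuity points. By Helly's theorem, the profiles bounded by a given $Ce^{ar}$, $a<\kappa$, form a compact subset of $L^1(e^{-r}dr)$, on which $\Rightarrow$ is convergence in norm.

\begin{definition}
An \emph{index} of order $\kappa$ is a map $I:\mathcal P\to[-\infty,\infty)$ such that
\begin{itemize}
\item[(i)] $I(cz)=I(z)$ for $c>0$;
\item[(ii)] $I(y_j)\to I(y)$ whenever $y_j\Rightarrow y\ne0$;
\item[(iii)] $I(z)<I(y)$ whenever $z\preceq y$ and $y$ is not a multiple of $z$.
\end{itemize}
It is a \emph{Lorenz index} if (iii) holds with $\preceq_L$ in place of $\preceq$. We set $I(0)=-\infty$.
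\end{definition}

Every Lorenz index is an index. The function $\theta(\xi)=I(w_\xi)$ is continuous and strictly increasing on $(-\infty,\kappa)$, and $\theta(\xi)>I(1)$. Its range is an open interval, denoted by $J$.

\begin{example}\label{ex1}
Let $\varphi$ be continuous and strictly convex on $[0,\infty)$, with $\varphi(x)=O(x^q)$ at infinity for all $q>1/\kappa$. Then $\mean{\varphi(z/\mean z)}$ is a Lorenz index. Indeed, $\preceq_L$ is the convex order of the normalized laws, and (iii) follows from the martingale coupling \cite[Section 3.A]{ss} and Jensen's inequality. This includes Theil's index ($\varphi(x)=x\log x$, $\kappa=1$) and the ratios $\mean{z^q}/\mean z^q$ for all real $q>1$ ($\kappa=1/q$). The case $q=2$ is Greenwood's statistic, of which the normalized Hasofer--Wang statistic is a monotone function. In that case $\theta(\xi)=2(1-\xi)/(1-2\xi)$.
\end{example}

\begin{example}\label{ex2}
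For $q>1$, an integration by parts gives
$$
\mathcal G_q(z):=1-\frac{\mean{z(\cdot/q)}}{\mean z}
=1-q+q(q-1)\int_0^\infty\frac{V_z(r)}{\mean z}e^{-qr}dr.
$$
So $\mathcal G_q$ is a Lorenz index of order $1$, with $\theta(\xi)=(q-1)/(q-\xi)$. Here $\mathcal G_2$ is Gini's coefficient, and $2-1/\mathcal G_2$ is the probability weighted moment functional of \cite{pwm}.
\end{example}

\begin{example}
If $f$ is bounded, continuous and strictly increasing, and $g$ is positive and integrable, then $\int_0^\infty f(m_z(r)/\mean z)g(r)dr$ is an index of order $1$.
\end{example}

\subsection{Reduction to deterministic sequences}
The empirical law of the $k$ excesses over $Y_{n-k,n}$, with the observations capped at $Y_{n-\ell,n}$, has the profile
$$
z_n(r)=\sum_{j=\ell+1}^kD_j\,1\{e^{-r}\le j/k\}.
$$
Thus $S_n(\rho)=\mean{z_n(\cdot/\rho)}$ and $2A_n=\mean{z_n^2}$. We may take $Y_i=U(E_i)$, with $E_i$ independent and standard exponential. Then
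\begin{equation}\label{rep}
z_n=(\Delta_{\sigma_n}U)\circ e_n,
\end{equation}
where $\sigma_n=E_{n-k,n}$ and $e_n(r)=\min(E_{n-i+1,n},E_{n-\ell,n})-\sigma_n$ with $i=\lceil ke^{-r}\rceil$. Put $s_n=\log(n/k)$. By \eqref{K},
\begin{equation}\label{steps}
s_n\to\infty,\qquad\limsup(s_{n+1}-s_n)\le0.
\end{equation}

Call a \emph{deterministic} sequence of numbers and bounded profiles $(\sigma_n,e_n)$, defined for large $n$, \emph{regular} if
$$
\sigma_n-s_n\to0,\qquad e_n(r)\to r\ \ (r>0),\qquad
\sup_{n,r}\{e_n(r)-(1+\eta)r\}<\infty\ \ (\eta>0).
$$
Along such a sequence, $z_n$ is defined by \eqref{rep}.

\begin{lemma}\label{l1}
For each $\varepsilon>0$ there are events $\Omega_n$ with $\liminf\PP(\Omega_n)\ge1-\varepsilon$ such that every choice of outcomes $\omega_n\in\Omega_n$ gives a regular sequence.
\end{lemma}

\begin{proof}
Let $N_n(x)=\#\{i\le n:E_i>s_n+x\}$. Chebyshev's inequality gives $N_n(x)/k\to_Pe^{-x}$ for every real $x$. Since $\ell/k\to0$, it follows that $\sigma_n-s_n\to_P0$ and $e_n(r)\to_Pr$. Hence, for some $\delta_n\to0$, with probability tending to one,
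$$
|\sigma_n-s_n|+\mean{\min(1,|e_n-\mathrm{id}|)}\le\delta_n.
$$
As $e_n$ is monotone, this bound gives the first two requirements. By Markov's inequality, with probability at least $1-e^{-K}$,
$$
N_n(j+2\log(1+j)+K)<ke^{-j}\quad\text{for all integers }j\ge1.
$$
On the intersection of the two events, taking $j=\lfloor r\rfloor+1$ yields $e_n(r)\le r+1+2\log(2+r)+K+\delta_n$. This gives the third requirement.
\end{proof}

Intersecting a given sequence of events with $\Omega_n$ gives two rules.
\begin{itemize}
\item[(R1)] If, along a fixed subsequence, a statistic tends to $c$ for every regular sequence, then it tends to $c$ in probability along that subsequence.
\item[(R2)] If $\liminf\PP(B_n)>0$, some regular sequence is realized by outcomes $\omega_n\in B_n$. In particular, a statistic that tends to $c$ in probability tends to $c$ along some regular sequence.
\end{itemize}

\begin{lemma}\label{l2}
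Let $(\sigma_n,e_n)$ be regular and $t_j\to\infty$.
\begin{itemize}
\item[(i)] If $y_j\Rightarrow y$ and $n_j\to\infty$, then $y_j\circ e_{n_j}\Rightarrow y$.
\item[(ii)] There are $n_j\to\infty$ with $\sigma_{n_j}-t_j\to0$. These differences can be taken all nonnegative, or all nonpositive.
\item[(iii)] Suppose that $\Delta_{t_j}U/\mu_j\Rightarrow y$ with $\mu_j>0$, that $s>0$ is a continuity point of $y$, and that $\sigma_{n_j}-t_j\to s$. Then $\Delta_{\sigma_{n_j}}U/\mu_j\Rightarrow\Delta_sy$ and $z_{n_j}/\mu_j\Rightarrow\Delta_sy$.
\end{itemize}
\end{lemma}

\begin{proof}
If $y_j\Rightarrow y$ and $r_j$ tends to a continuity point $r>0$ of $y$, then $y_j(r_j)\to y(r)$ by monotonicity. This proves (i) and (iii); for the domination, choose $\eta$ with $a(1+\eta)<\kappa$. For (ii), take the first $n$ with $\sigma_n\ge t_j$, or its predecessor, and use \eqref{steps}.
\end{proof}

\section{Characterization by an index of the excesses}\label{sec3}

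\subsection{Statements of the results}

\begin{theorem}\label{t1}
Let $I$ be an index of order $\kappa$, let $G$ be any $df$, and let \eqref{K} hold.
\begin{itemize}
\item[(a)] If $G\in D(\xi)$ with $\xi<\kappa$, then $I(z_n)\to_P\theta(\xi)$.
\item[(b)] If $I(z_n)$ converges in distribution in $[-\infty,\infty]$ to a law giving positive mass to $J$, then $G\in D(\xi)$ for some $\xi<\kappa$.
\end{itemize}
In particular, for $\xi<\kappa$, we have $G\in D(\xi)$ iff $I(z_n)\to_P\theta(\xi)$.
\end{theorem}

We next state L\^o's two conjectures. Since $A_n$ and $S_n(\rho)$ tend to zero whenever $X_1$ is bounded, each couple has to be read as a ratio and a scale, as in \cite[Remark 1]{lo1}. In the two corollaries, $0/0=0$.

\begin{corollary}\label{c1}
For $0<c<\sqrt2$, we have $T_n(1)\to_Pc$ iff $G\in D((1-c^2)/(2-c^2))$. Moreover, $F\in\Gamma$ iff $(T_n(1),T_n(2))$ converges in probability to a point of $(0,\sqrt2)\times[0,\infty)$.
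\end{corollary}

\begin{corollary}\label{c2}
Let $0<\rho<\tau$. For $\xi<\rho$, we have $S_n(\tau)/S_n(\rho)\to_P(\rho-\xi)/(\tau-\xi)$ iff $G\in D(\xi)$. Moreover, $F\in\Gamma$ iff $(S_n(\tau)/S_n(\rho),S_n(\rho))$ converges in probability to a point of $(0,1)\times[0,\infty)$.
\end{corollary}

\begin{remark}
Consistency does not by itself imply a converse. Let $U(s)=s+\varepsilon\sin(2\pi s/\log2)$ with $\varepsilon>0$ small. Then $G\notin\Gamma$. Yet Pickands' estimator, which uses the ranks $k$, $2k$ and $4k$, tends to $0$ in probability.
\end{remark}

\begin{remark}
Independence of the $E_i$ is used only to obtain $N_n(x)/k\to_Pe^{-x}$ in Lemma \ref{l1}. All our theorems hold for dependent standard exponential variables with this property.
\end{remark}

\subsection{Proofs}
Put $m(s)=\mean{\Delta_sU}$, which is not yet known to be finite. If $z_n\ne0$ for large $n$ along a regular sequence, then $U$ is not eventually constant, so $m(s)>0$ for all $s$. We need two lemmas. The first extracts a tail bound from an upper bound on the statistic. Its part (ii) is used in Section \ref{sec5}.

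\begin{lemma}\label{l3}
Let $I$ be an index and let $(\sigma_n,e_n)$ be regular.
\begin{itemize}
\item[(i)] If $\limsup I(z_n)<\theta(a)$ for some $a<\kappa$, then $m$ is finite, and there are $C$ and $a'<\kappa$ such that $\Delta_sU(r)\le Ce^{a'r}m(s)$ for all $r\ge0$ and all large $s$.
\item[(ii)] If $\limsup\{\mean{z_n}+I(z_n)\}<\infty$, there is $C$ such that $\Delta_sU(r)\le C(1+r)$ for all $r\ge0$ and all large $s$.
\end{itemize}
\end{lemma}

\begin{proof}
In case (i), we may assume $a>0$. Put $p=0$ and choose $R$ with $I(w_a^R)>\limsup I(z_n)$. This is possible because $w_a^R\Rightarrow w_a$ as $R\to\infty$. In case (ii), put $a=-1$ and $R=1$. Since $I(w_a^R)>I(1)\ge-\infty$, we can choose $p>0$ with $p+I(w_a^R)>\limsup\{\mean{z_n}+I(z_n)\}$.

We work with the capped mean excess
$$
m(s,t)=\mean{U((s+\cdot)\wedge t)-U(s\wedge t)}=\int_{(s,t]}e^{s-v}\,dU(v).
$$
The function $s\mapsto e^{-s}m(s,t)$ is nonincreasing and right-continuous. Hence $m(\cdot,t)$ is lower semicontinuous. Also
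\begin{equation}\label{slow}
m(s+r,t)\le e^rm(s,t),\qquad\text{and}\qquad
\Delta_sU(r)\le e^rm(s,t)\ \text{ if }s+r\le t.
\end{equation}
These inequalities hold for $m(s)=m(s,\infty)$ as well.

We first prove that, for each $M>0$, there is $s_0$ such that for $s\ge s_0$ and $t\le s+M$,
\begin{equation}
m(s,t)>p\ \text{ implies }\ m(s+r,t)<e^{ar}m(s,t)\ \text{ for some }r\in(0,R).\tag{S1.3}
\end{equation}
Otherwise there are $u_j\to\infty$ and $t_j\le u_j+M$ with $m(u_j,t_j)>p$ and $m(u_j+r,t_j)\ge e^{ar}m(u_j,t_j)$ for $0\le r<R$. Choose $n_j$ with $0\le\sigma_{n_j}-u_j\to0$. By the last inequality and \eqref{slow}, $\mu_j:=m(\sigma_{n_j},t_j)\sim m(u_j,t_j)$. Put
$$
c_j=U(t_j)-U(\sigma_{n_j}),\qquad y_j=\big((\Delta_{\sigma_{n_j}}U)\wedge c_j\big)/\mu_j.
$$
These profiles have mean one and, by \eqref{slow}, are bounded by $e^M$. Along a subsequence, $y_j\Rightarrow y$ with $\mean y=1$. We have $m_y(r)\ge e^{ar}$ at continuity points in $(0,R)$, hence on $[0,R)$. Thus $w_a^R\preceq y$. Now $(z_{n_j}\wedge c_j)/\mu_j=y_j\circ e_{n_j}\Rightarrow y$. By \eqref{ord},
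$$
\liminf I(z_{n_j})\ge I(y)\ge I(w_a^R),\qquad\liminf\mean{z_{n_j}}\ge p.
$$
This contradicts the choice of $R$ in case (i), and of $p$ in case (ii).

From now on let $s\ge s_0$, $t=s+M$ and $\mu=m(s,t)$. With $C_1=e^{2R}$, which does not depend on $M$, we claim that
\begin{equation}
m(s+r,t)\le C_1(p+e^{ar}\mu),\qquad r\ge0.\tag{S2.3}
\end{equation}
We may suppose $\mu>0$. Put $f(v)=m(s+v,t)$ and $B(v)=p+e^{av}\mu$. By lower semicontinuity, there is a largest $v\in[0,r]$ with $f(v)\le B(v)$. If $v<r$, right-continuity gives $f(v)=B(v)>p$. Then (S1.3) gives $r'\in(0,R)$ with
$$
f(v+r')<e^{ar'}B(v)\le B(v+r'),
$$
where the last step uses that $p=0$ or $a<0$. So $v+r'>r$. In all cases $r-v<R$, and $f(r)\le e^RB(v)\le e^{2R}B(r)$. This proves (S2.3).

Let $y=(\Delta_sU)\wedge\Delta_sU(M)$, so that $\mean y=\mu$ and $m_y(r)=m(s+r,t)$.

\emph{Case (i).} By \eqref{basic} and (S2.3), $y(r)\le C_2e^{ar}\mu$, where $C_2=C_1/a$. Choose $L>0$ with $C_2\int_L^\infty e^{(a-1)r}dr\le1/2$. Splitting the integral $\mean y$ at $L$ gives $\mu\le\Delta_sU(L)+\mu/2$. Therefore
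$$
\Delta_sU(M)\le2C_2e^{aM}\Delta_sU(L).
$$
Fix $a'\in(a,\kappa)$ and take $M=N+L$, with $N$ so large that $2C_2e^{aM}\le e^{a'N}$. Then both $\Delta_{s+N}U(L)$ and $\Delta_sU(N)$ are at most $e^{a'N}\Delta_sU(L)$, for all $s\ge s_0$. Iteration gives $\Delta_sU(jN)\le\sum_{i=1}^je^{a'iN}\Delta_sU(L)$. Hence $\Delta_sU(r)\le C'e^{a'r}\Delta_sU(L)$, and $m$ is finite. Finally, $\Delta_sU(L)\le e^Lm(s)$.

\emph{Case (ii).} Here $y(r)\le(1+C_1)\mu+C_1pr$. Choose $L$ with $(1+C_1)e^{-L}\le1/2$. The same splitting gives $\mu\le2\Delta_sU(L)+2C_1p$. Take $M=N+L$, with $N$ so large that $4C_1e^{L-N}\le1$. By \eqref{slow} and (S2.3),
$$
\Delta_{s+N}U(L)\le e^LC_1(p+e^{-N}\mu)\le\tfrac12\Delta_sU(L)+C',\qquad s\ge s_0.
$$
As $\Delta_sU(L)$ is bounded on $[s_0,s_0+N]$, it is bounded on $[s_0,\infty)$. This proves (ii).
\end{proof}

The second lemma is the maximum principle.

\begin{lemma}\label{l4}
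Let $\xi\in\R$, and let $\mathcal M$ be a nonempty family of continuous functions $f:[0,\infty)\to(0,\infty)$ with $f(0)=1$. Suppose that
\begin{itemize}
\item[(a)] $f(s+\cdot)/f(s)\in\mathcal M$ for all $f\in\mathcal M$ and $s\ge0$;
\item[(b)] for each $b>0$, the value $f(b)$ attains its maximum and minimum over $\mathcal M$;
\item[(c)] if $f,g\in\mathcal M\cup\{e^{\xi\cdot}\}$ and $f\le g$, then $f=g$.
\end{itemize}
Then $\mathcal M=\{e^{\xi\cdot}\}$.
\end{lemma}

\begin{proof}
Fix $b>0$, let $f$ attain the maximum in (b), and write $f(b)=e^{\lambda b}$. By (a), $f(s+b)/f(s)\le f(b)$ for all $s\ge0$. In other words, $f(b+\cdot)/f(b)\le f$. Both sides belong to $\mathcal M$, so they are equal by (c). Thus $e^{-\lambda s}f(s)$ has period $b$. At a point $s$ where this function is minimal, $f(s+r)/f(s)\ge e^{\lambda r}$ for all $r\ge0$. By (a) and (c), this forces $\lambda\le\xi$. Reversing the inequalities shows that the minimum in (b) is at least $e^{\xi b}$.
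\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
(a) By \eqref{doa}, $\Delta_{s+1}U(1)/\Delta_sU(1)\to e^\xi$. Take $\max(\xi,0)<a<\kappa$. Summing unit increments gives $\Delta_sU(r)\le Ce^{ar}\beta(s)$ for large $s$. By Lemma \ref{l2}(i), along every regular sequence,
\begin{equation}\label{direct}
z_n/\beta(\sigma_n)\Rightarrow h_\xi.
\end{equation}
Now apply (R1).

(b) We proceed by three statements.
\begin{equation}
\text{The limit law is a point mass.}\tag{S3.3}
\end{equation}
The limit law charges some interval $(\theta(\xi_1),\theta(\xi_2))$. By (R2), $I(z_n)$ stays in this interval along some regular sequence. Hence $m>0$ and the bound of Lemma \ref{l3}(i) holds. For a subsequence $t_j$ of $\sigma_n$ we then have $\Delta_{t_j}U/m(t_j)\Rightarrow y$, with $\mean y=1$. By Lemma \ref{l2}(i), $I(y)\ge\theta(\xi_1)>I(1)$. So $y$ is not constant, and it has a continuity point $s>0$ with $\Delta_sy\ne0$.

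Choose $n_j$ with $\sigma_{n_j}-t_j\to s$. The same relation then holds for \emph{every} regular sequence. By Lemma \ref{l2}(iii) and (R1), $I(z_{n_j})\to_PI(\Delta_sy)$. This proves (S3.3).

Thus $I(z_n)\to_P\theta(\xi)$ for some $\xi<\kappa$. Fix a regular sequence along which $I(z_n)\to\theta(\xi)$. Let $\mathcal W$ be the set of cluster points of
$$
y_n=\Delta_{\sigma_n}U/m(\sigma_n).
$$
By Lemma \ref{l3}(i), $\mathcal W$ is nonempty and compact, and its elements have mean one. By Lemma \ref{l2}(i), $I=\theta(\xi)$ on $\mathcal W$. By Lemma \ref{l2}(ii) and (iii), if $s>0$ is a continuity point of $w\in\mathcal W$ and $m_w(s)>0$, then
\begin{equation}\label{inv}
\Delta_sw/m_w(s)\in\mathcal W,\quad\text{and so}\quad I(\Delta_sw)=\theta(\xi).
\end{equation}
Our second statement is:
\begin{equation}
\text{Every }w\in\mathcal W\text{ is continuous, with }w(0)=0\text{ and }m_w>0.\tag{S4.3}
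\end{equation}
Suppose that $m_w$ vanishes somewhere, and let $s^*$ be its first zero. Then $w$ is constant on $[s^*,\infty)$, and $s^*>0$ because $I(w)>I(1)$. As $s\uparrow s^*$ through continuity points, $\Delta_sw/(w(s^*)-w(s))\Rightarrow1$. Then \eqref{inv} gives $I(1)=\theta(\xi)$, which is false. So $m_w>0$.

Next fix $s\ge0$ and put $d=w(s)-w(s-)$, with $w(0-)=0$. Approaching $s$ from the right in \eqref{inv} gives $I(\Delta_sw)=\theta(\xi)$. Approaching from the left gives $I(\Delta_sw+d)=\theta(\xi)$; for $s=0$ this is just $I(w)=\theta(\xi)$. By \eqref{ord} and strict monotonicity, $d=0$. This proves (S4.3).

Finally,
\begin{equation}
\mathcal W=\{w_\xi\}.\tag{S5.3}
\end{equation}
Apply Lemma \ref{l4} to $\mathcal M=\{m_w:w\in\mathcal W\}$. By (S4.3), these functions are continuous and positive, and equal $1$ at $0$. Condition (a) is \eqref{inv}. Condition (b) holds because $w\mapsto m_w(b)$ is continuous on the compact set $\mathcal W$, again by (S4.3). Condition (c) holds because $I$ is strictly increasing, and constant on $\mathcal W\cup\{w_\xi\}$. This proves (S5.3).

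So $y_n\to w_\xi$, and by monotonicity the convergence is locally uniform on $[0,\infty)$. Given any $t_j\to\infty$, choose $n_j$ with $0\le\delta_j=t_j-\sigma_{n_j}\to0$. Then
$$
\Delta_{t_j}U(r)/m(\sigma_{n_j})=y_{n_j}(r+\delta_j)-y_{n_j}(\delta_j)\to w_\xi(r).
$$
Hence \eqref{doa} holds with $\beta(s)=\Delta_sU(1)/h_\xi(1)$.
\end{proof}

\begin{proof}[Proof of Corollaries \ref{c1} and \ref{c2}]
The first assertion of Corollary \ref{c1} is Theorem \ref{t1} for Greenwood's index, since $\mean{z_n^2}/\mean{z_n}^2=2/T_n(1)^2$.

The proof of Theorem \ref{t1} used the sample only through \eqref{rep}, \eqref{steps} and Lemma \ref{l1}. These remain true when $z_n,U,s_n,\sigma_n,e_n$ are replaced by
$$
z_n(\cdot/\rho),\quad U(\cdot/\rho),\quad\rho s_n,\quad\rho\sigma_n,\quad\rho e_n(\cdot/\rho).
$$
Moreover, $U(\cdot/\rho)$ satisfies \eqref{doa} with parameter $\xi/\rho$ iff $U$ does with parameter $\xi$. Since $\mathcal G_{\tau/\rho}(z_n(\cdot/\rho))=1-S_n(\tau)/S_n(\rho)$, Example \ref{ex2} gives the first assertion of Corollary \ref{c2}.

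For the second assertions, take $\rho=1$ in Corollary \ref{c1}. Either side of the equivalence implies $G\in D(\xi)$ for some $\xi<\rho$. Then \eqref{direct}, after the same change of time, gives $S_n(\rho)/\beta(\sigma_n)\to1/(\rho-\xi)$ along regular sequences. Also \eqref{doa} gives $\beta(s+r)/\beta(s)\to e^{\xi r}$, locally uniformly in $r\ge0$. By Lemma \ref{l2}(ii), (R1) and (R2), $S_n(\rho)$ therefore has a finite constant limit in probability iff $\beta(s)$ has a finite limit. Such a limit forces $\xi\le0$, and $\xi=0$ if it is positive. Theorem A completes the proof.
\end{proof}

\section{Characterization by an index of the largest observations}\label{sec4}

\subsection{Statement of the result}
In this section $Y_1>0$, and we do not subtract the threshold. Let
$$
z_n^*=Y_{n-k,n}+z_n=U(\sigma_n+e_n),
$$
and let $\pi_\gamma(r)=e^{\gamma r}$ be the Pareto profile. Any one inequality index of the top observations detects a Pareto-type tail.

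\begin{theorem}\label{t2}
Let $I$ be a Lorenz index of order $\kappa$, let $0<\gamma<\kappa$, and let \eqref{K} hold. Then $I(z_n^*)\to_PI(\pi_\gamma)$ iff $G\in D(\gamma)$.
\end{theorem}

\subsection{Proof}
If $G\in D(\gamma)$, Theorem A and iteration of $U(s+1)/U(s)\to e^\gamma$ give $U(s+\cdot)/U(s)\Rightarrow\pi_\gamma$. Lemma \ref{l2}(i) and (R1) then give the convergence.

Conversely, fix a regular sequence along which $I(z_n^*)\to I(\pi_\gamma)$. Choose $a\in(\gamma,\kappa)$ and $R$ with $I(\pi_a^R)>I(\pi_\gamma)$. Put $v(s,t)=\mean{U((s+\cdot)\wedge t)}$. This is positive and continuous in $s$, and $e^{-s}v(s,t)$ is nonincreasing.

Statement (S1.3) holds for $v$, with $p=0$. Indeed, if it failed at $(u_j,t_j)$, choose $n_j$ as in its proof. The profiles $U((\sigma_{n_j}+\cdot)\wedge t_j)/v(\sigma_{n_j},t_j)$ have mean one and are bounded by $e^M$. A subsequential limit $y$ has $V_y(r)\ge e^{ar}$ for $r<R$. Since $V_y$ is nondecreasing, $\pi_a^R\preceq_Ly$. Capping $z_{n_j}^*$ at $U(t_j)$ now gives $\liminf I(z^*_{n_j})\ge I(\pi_a^R)$, a contradiction.

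The proof of (S2.3) applies unchanged to $v$. So $y=U((s+\cdot)\wedge(s+M))$ satisfies $y(r)\le V_y(r)\le C_1e^{ar}\mean y$ for large $s$. Splitting $\mean y$ as before gives $\mean y\le2U(s+L)$, with $L$ independent of $M$. For $a'\in(a,\kappa)$ and $M=N+L$ large, we get $U(s+L+N)\le e^{a'N}U(s+L)$. Hence $U(s+r)\le Ce^{a'r}U(s)$ for large $s$.

As $U(s)\le v(s,\infty)$, the cluster points of $U(\sigma_n+\cdot)/v(\sigma_n,\infty)$ form a nonempty compact set $\mathcal W$ of profiles with mean one. By Lemma \ref{l2}(i), $I=I(\pi_\gamma)$ on $\mathcal W$. By Lemma \ref{l2}(ii), $w(s+\cdot)/V_w(s)\in\mathcal W$ for all $w\in\mathcal W$ and $s\ge0$. Lemma \ref{l4}, applied to $\{V_w:w\in\mathcal W\}$, gives $V_w(r)=e^{\gamma r}$, that is, $w=(1-\gamma)\pi_\gamma$. Given $t_j\to\infty$, choose $\sigma_{n_j}=t_j-1+o(1)$. We obtain $U(t_j+r)/U(t_j)\to e^{\gamma r}$, so $G\in D(\gamma)$.\qed

\section{Characterization of the whole extremal domain by one statistic}\label{sec5}

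\subsection{Statements of the results}
Call $T$ a functional of \emph{moment type} if $T(z)=\mean z+\Psi(z)$, where $\Psi$ is a Lorenz index with $\Psi(w_\xi)=\xi$ for all $\xi<\kappa$, and if
\begin{equation}\label{Q}
T(z+t)\ge\min\{T(z),T(z+t')\},\qquad z\in\mathcal P,\quad0\le t\le t'.
\end{equation}
Necessarily $\Psi(1)=-\infty$. We set $T(0)=-\infty$.

The moment estimator \eqref{mom} is $T(z_n)$ for
$$
\Psi(z)=\frac12-\frac{\mean z^2}{2(\mean{z^2}-\mean z^2)},\qquad\kappa=\frac12,
$$
if we give it the value $-\infty$ when all the excesses are equal. By Example \ref{ex1}, this $\Psi$ is a Lorenz index with $\Psi(w_\xi)=\xi$. Condition \eqref{Q} holds because $T(z+t)$ is concave in $t$, or identically $-\infty$. Further examples are $\Psi=q-(q-1)/\mathcal G_q$, $q>1$, for which $T(z+t)$ is affine in $t$, or identically $-\infty$.

\begin{theorem}\label{t3}
Let $T$ be of moment type, let $F$ be any $df$ on $(0,\infty)$, and let \eqref{K} hold. Then $F\in\Gamma$ iff $T(z_n)$ converges in distribution to a real random variable. For every $\gamma\in\R$,
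$$
F\in D(\gamma)\quad\text{iff}\quad T(z_n)\to_P\gamma.
$$
In particular, both assertions hold for the moment estimator $\widehat\gamma_n$.
\end{theorem}

\begin{remark}
The two terms of $T$ could a priori oscillate and cancel each other. This does happen for the functional $m(s)+\int_0^\infty\log\{m(s+r)/m(s)\}e^{-r}dr$, which underlies the generalized Hill estimator of \cite{bvt}. For the St.~Petersburg law $\PP(X=2^j)=2^{-j}$, $j\ge1$, one has $m(s)=(2\log2)e^{s-U(s)}$. So this functional is identically $1$, although $F\notin\Gamma$.
\end{remark}

\subsection{Proofs}
If $F\in D(\gamma)$, then Theorem A, \eqref{direct} and (R1) give $T(z_n)\to_P\max(\gamma,0)+\min(\gamma,0)=\gamma$. It remains to assume that $T(z_n)$ has a limit law on $\R$ and to prove that $F\in\Gamma$.

By (R2), $T(z_n)$ is bounded along some regular sequence. By Lemma \ref{l3}(ii), for large $s$,
\begin{equation}\label{lin}
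\Delta_sU(r)\le C(1+r),\qquad0<m(s)\le2C.
\end{equation}
We distinguish two cases.

\medskip\noindent\textbf{Case 1: $m(s)\to0$.}
By \eqref{lin}, $\Delta_sU\Rightarrow0$. So $\mean{z_n}\to0$ along every regular sequence, and $\Psi(z_n)$ has the same limit law as $T(z_n)$. We claim that for every regular sequence and every $a\in(0,\kappa)$ there are $n_j\to\infty$ with
\begin{equation}
\Delta_{\sigma_{n_j}}U/m(\sigma_{n_j})\Rightarrow y,\qquad\mean y=1,\qquad y\preceq w_a.\tag{S1.5}
\end{equation}
Indeed, choose $t_j\ge j$ at which $e^{-as}m(s)$ is at least $1-1/j$ times its supremum over $[j,\infty)$. Choose $n_j$ with $0\le t_j-\sigma_{n_j}\to0$. By \eqref{slow},
$$
m(\sigma_{n_j}+r)\le(1+o(1))e^{ar}m(\sigma_{n_j}),\quad\text{uniformly in }r\ge0.
$$
By \eqref{basic}, the profiles in (S1.5) are dominated by a multiple of $e^{ar}$. Any subsequential limit has the stated properties.

Apply (S1.5) to a regular sequence along which $\Psi(z_n)$ is bounded. Then $\Psi(y)>-\infty$, so $y$ is not constant. As in the proof of (S3.3), a subsequence of $\Psi(z_n)$ converges in probability to a constant. Hence $\Psi(z_n)\to_P\gamma$ for some $\gamma\in\R$.

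Now apply (S1.5) to a regular sequence along which $\Psi(z_n)\to\gamma$. It gives $\gamma\le a$ for all $a\in(0,\kappa)$, so $\gamma\le0$. By Theorem \ref{t1}, $G\in D(\gamma)$. Also $\beta(s)\sim\Delta_sU(1)/h_\gamma(1)\to0$. By Theorem A, $F\in D(\gamma)$.

\medskip\noindent\textbf{Case 2: $\limsup m(s)>0$.}
Let $\mathcal U$ be the set of nondecreasing right-continuous functions $W:\R\to\R$ that are limits, at their continuity points, of
$$
U(t_j+\cdot)-U(t_j)-m(t_j)\quad\text{for some }t_j\to\infty.
$$
Define $V_W$ and $m_W$ on $\R$ by the same formulas as for profiles. The bound \eqref{lin}, Helly's theorem and dominated convergence give the following facts.
\begin{itemize}
\item Every sequence $t_j\to\infty$ has a subsequence producing an element of $\mathcal U$. The set $\mathcal U$ is compact, and $W\mapsto V_W(b)$ is continuous on it.
\item For $W\in\mathcal U$, we have $V_W(0)=0$, and $W(s+\cdot)-V_W(s)\in\mathcal U$ for all $s\in\R$.
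\item At continuity points of $W$, $m(t_j+s)\to m_W(s)$. In particular $m_W$ is bounded.
\item The right and left derivatives of $V_W$ at $s$ are $m_W(s)\le m_W(s-)$.
\end{itemize}
The only possible constant element of $\mathcal U$ is $0$. Since $\limsup m>0$, some element is not $0$.

Let $s$ be a continuity point of $W\in\mathcal U$ with $m_W(s)>0$, and choose $n_j$ with $s_{n_j}-t_j\to s$. Along every regular sequence, $\Delta_{\sigma_{n_j}}U\Rightarrow\Delta_sW$, and hence $T(z_{n_j})\to T(\Delta_sW)$. By (R1), the limit law is a point mass at some $\gamma\in\R$, and
\begin{equation}\label{eq}
T(\Delta_sW)=\gamma\quad\text{for all such }W\text{ and }s.
\end{equation}

Let $W\in\mathcal U$, $W\ne0$. Then $m_W>0$ everywhere. Otherwise, approaching the first zero of $m_W$ from the left as in (S4.3), we would get $T(\Delta_sW)\to-\infty$, contrary to \eqref{eq}. For $s\in\R$ and $p\in[m_W(s),m_W(s-)]$, define the profile
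$$
W_{s,p}=\Delta_sW+p-m_W(s).
$$
It has mean $p$, and $V_{W_{s,p}}=p+\Delta_sV_W$. Taking one-sided limits in \eqref{eq} and then using \eqref{Q}, we obtain
\begin{equation}
T(W_{s,p})\ge\gamma,\ \text{ with equality if }p=m_W(s)\text{ or }p=m_W(s-).\tag{S2.5}
\end{equation}
We compare with the exponential profile $w_0$, for which $V_{w_0}(r)=1+r$ and $\Psi(w_0)=0$. By (S2.5) and Lorenz monotonicity,
\begin{align}
\gamma\le p&\quad\text{if }p\in[m_W(s),m_W(s-)]\text{ and }\Delta_sV_W(r)\le pr\text{ for all }r\ge0,\label{up}\\
\gamma\ge p&\quad\text{if }p=m_W(s)\text{ and }\Delta_sV_W(r)\ge pr\text{ for all }r\ge0.\label{down}
\end{align}

Now fix $b>0$. The main step is:
\begin{equation}
\text{If }W\ne0\text{ maximizes or minimizes }V_W(b)\text{ over }\mathcal U,\text{ then }V_W(b)=\gamma b.\tag{S3.5}
\end{equation}
By translation invariance of $\mathcal U$, the function $r\mapsto V_W(r+b)-V_W(r)$ has a global extremum on $\R$ at $0$. So, for a suitable labelling $\{u,v\}=\{0,b\}$,
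$$
V_W(u+r)-V_W(u)\le V_W(v+r)-V_W(v),\qquad r\in\R.
$$
Taking one-sided derivatives at $r=0$ gives
$$
m_W(u)\le m_W(v)\le m_W(v-)\le m_W(u-).
$$
With $q=m_W(v)$, both $W_{u,q}$ and $W_{v,q}$ are therefore defined. They have the same mean, and $W_{u,q}\preceq_LW_{v,q}$. But $T(W_{u,q})\ge\gamma=T(W_{v,q})$ by (S2.5). By strict monotonicity the two profiles coincide.

It follows that, with $p=V_W(b)/b$, the function $V_W(s)-ps$ has period $b$ on $[0,\infty)$. At a point $s>0$ where it attains its maximum, $m_W(s)\le p\le m_W(s-)$, so \eqref{up} gives $\gamma\le p$. At a point $s>0$ where it attains its minimum, $m_W(s-)\le p\le m_W(s)$. These three numbers are then equal, and \eqref{down} gives $\gamma\ge p$. This proves (S3.5).

Every $W\ne0$ has $V_W(b)>0$. So the maximum is attained at a nonzero element, and $\gamma>0$. To apply (S3.5) to the minimum, we need
\begin{equation}
0\notin\mathcal U.\tag{S4.5}
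\end{equation}
Otherwise $m(t_j)\to0$ for some $t_j\to\infty$. Fix $0<p<\min(\gamma,\limsup m)$ and put
$$
u_j=\sup\{s\le t_j:m(s)\ge p\}.
$$
Then $u_j\to\infty$. By \eqref{slow}, for each $r>0$ and all large $j$,
$$
m(u_j-r)\ge e^{-r}p,\qquad m(u_j+r)\le\max\{p,e^rm(t_j)\}=p.
$$
An element $W\in\mathcal U$ obtained along a subsequence of $u_j$ thus has $m_W(0-)\ge p$, and $m_W\le p$ on $[0,\infty)$. So $W\ne0$, and \eqref{up} at $s=0$ gives $\gamma\le p$. This contradiction proves (S4.5).

By (S3.5) and (S4.5), $V_W(b)=\gamma b$ for all $W\in\mathcal U$ and all $b>0$. Hence every $W\in\mathcal U$ satisfies $W(r)=\gamma(r-1)$ for $r>0$. Therefore $U(t+1+r)-U(t+1)\to\gamma r$ as $t\to\infty$, for all $r>0$. By Theorem A, $F\in D(\gamma)$. The proof of Theorem \ref{t3} is complete.\qed

\end{document}
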